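\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,enumerate,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\esssup}{\operatorname*{ess\,sup}}

\title[Exponential ergodicity of stochastic neural fields]{A necessary and sufficient condition for exponential ergodicity of stochastic neural field equations}
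\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when the Amari neural field equation with additive Gaussian noise is exponentially ergodic, with a prefactor that is locally bounded in the initial datum. We assume that the domain has finite weighted measure, that the kernel has uniformly square integrable rows and columns, that the activation function is an analytic sigmoid, and that the noise has bounded, summable spatial profiles without common zeros. The kernel may have any size, sign and asymmetry, and the noise may be a single spatially uniform Brownian motion. We show that the equation has a smallest invariant affine subspace, on which it is always exponentially ergodic. It is exponentially ergodic on the whole state space if and only if the top Lyapunov exponent transverse to this subspace is negative. On compact domains, this is the case for Baire generic continuous kernels, at every decay rate and every positive noise intensity. If the noise has a uniform component, the subspace is given by the coarsest equitable partition of the kernel. For convolution kernels on a torus with constant input and uniform noise, the criterion is an explicit noise-dependent Turing threshold.
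\end{abstract}

\maketitle

{\footnotesize\tableofcontents}

\section{Introduction}

Neural fields describe the mean voltage of a continuum of interacting neurons. The model of Amari \cite{Amari} is used above all because it can have many attractors, such as bumps, fronts and periodic patterns, see \cite{Bressloff}. It is therefore a basic question whether a noisy field forgets its initial state, and how fast. We study this question for
\begin{equation}\label{eq:model}
du(t)=\big(-\alpha u(t)+Kf(u(t))+I\big)\,dt+\sum_i b_i\,d\beta_i(t),\qquad u(0)=v\in H:=L^2(U,\rho).
\end{equation}
Here $U\subset\R^d$ is the cortex, $\rho$ is a weight, $\alpha>0$ is the decay rate, $I\in L^\infty(U)$ is an input, $f$ is the activation function, and
\[(Ku)(x):=\int_U w(x,y)u(y)\,dy\]
is the connectivity operator. The $\beta_i$ are finitely or countably many independent Brownian motions, with spatial profiles $b_i$.

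Well-posedness of such equations was settled in \cite{KR,FI}. Kuehn and T\"olle \cite{KT} found a gradient structure for symmetric semidefinite kernels and used it to study invariant measures. Otsetova and T\"olle \cite{OT} proved exponential ergodicity for kernels whose symmetric part is semidefinite and dominates the antisymmetric part, provided that the decay is strong. For additive noise, their main condition is $\|K\|\Lip(f)<\alpha$. They also treat symmetric inhibitory kernels, and they leave the case of mixed excitation and inhibition open. Their proofs show that any two solutions with the same noise approach each other, and so they do not reach the parameters for which the deterministic field has several attractors.

We give a criterion that covers all parameters and is both necessary and sufficient. It involves the following quantity. Suppose that a closed affine subspace $a_*+E$ is invariant and carries an ergodic invariant measure $\mu$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. The \emph{transverse Lyapunov exponent} $\lambda_\perp$ is the top Lyapunov exponent of
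\begin{equation}\label{eq:transverse}
\dot\xi=-\alpha\xi+\Pi K\big(f'(u(t))\xi\big),\qquad \xi\in E^\perp,
\end{equation}
along the stationary solution with law $\mu$. If $E=H$, we put $\lambda_\perp:=-\infty$.

The hypotheses below are stated in Section \ref{sec:2}. In brief, $\rho$ is integrable, $w$ has uniformly square integrable rows and columns, $f$ is an analytic sigmoid, and the profiles $b_i$ are summable in $L^\infty$ and have no common zeros. Exponential ergodicity and mixing are understood with a locally bounded prefactor, see Definition \ref{def:ergo}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:kernel}, \ref{a:f} and \ref{a:noise} hold.
\begin{enumerate}[(i)]
\item Equation \eqref{eq:model} has a smallest non-empty closed invariant affine subspace $\A\subset H$. It is exponentially ergodic on $\A$, with a unique invariant measure $\mu$ there.
\item Let $\lambda_\perp$ be the transverse Lyapunov exponent of $(\A,\mu)$. The following are equivalent:
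\begin{enumerate}[(a)]
\item $\lambda_\perp<0$;
\item \eqref{eq:model} is exponentially ergodic on $H$;
\item \eqref{eq:model} is exponentially mixing on $H$.
\end{enumerate}
In this case, $\mu$ is the only invariant probability measure on $H$.
\end{enumerate}
\end{theorem}

The parts of Theorem \ref{thm:main} are proved in Lemma \ref{lem:minimal} and Theorems \ref{thm:onA}, \ref{thm:suff} and \ref{thm:nec}. Since $\lambda_\perp\le\|K\|\Lip(f)-\alpha$, the condition of \cite{OT} implies (a). The next theorem shows how much weaker (a) is.

Let $\G$ be the smallest $\sigma$-algebra on $U$, containing the null sets, such that $I$ and all $b_i$ are $\G$-measurable and $K$ maps $L^2(\G)$ into itself. For a finite network, this is the coarsest \emph{equitable partition}: neurons in one class have the same input, the same noise, and the same total synaptic weight from each class. See \cite{GS} for its role in cluster synchrony, and \cite{GR} for the continuum notion.

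\begin{theorem}\label{thm:kernel}
Let Assumptions \ref{a:kernel}, \ref{a:f} and \ref{a:noise} hold, and write $\A=a_*+E$.
\begin{enumerate}[(i)]
\item Let $U$ be compact, let $\rho$ be constant, and fix the profiles $b_i$. For all $w$ in a residual subset of $C(U\times U)$, equation \eqref{eq:model} is exponentially ergodic on $H$ for every choice of $\alpha$, $f$, $I$ and every non-zero multiple of the noise.
\item Suppose that a linear combination of the $b_i$ is the constant $1$. Then $E$ is the closed span of the $b_i$ and $KL^2(\G)$. If $L^2(\G)=H$, then \eqref{eq:model} is exponentially ergodic on $H$.
\item Let $U=[-\pi,\pi]^d$, let $\rho$ and $I$ be constant, and let $w(x,y)=J(x-y)$ with $J\in L^2$ periodic. Let the noise be $\sigma\,d\beta(t)$ with a constant $\sigma>0$. Put $\hat J(m):=\int_UJ(x)e^{-im\cdot x}dx$ and $\kappa:=\sup_{m\ne0}\operatorname{Re}\hat J(m)$. Let $\mu_0$ be the probability measure on $\R$ with density proportional to
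\[\exp\Big(\frac{2}{\sigma^2}\int_0^s\big(-\alpha r+\hat J(0)f(r)+I\big)\,dr\Big).\]
Then \eqref{eq:model} is exponentially ergodic on $H$ if and only if $\kappa\int f'\,d\mu_0<\alpha$. If $\kappa\int f'\,d\mu_0>\alpha$, $d=1$, and $J$ is even and non-increasing on $[0,\pi]$, then there is a continuum of mutually singular invariant probability measures.
\end{enumerate}
\end{theorem}

Thus a single weak Brownian input, identical for all neurons, erases the memory of a generic field, however many attractors it has. For such noise, exponential ergodicity can fail only if the network has an exact synchrony pattern that is not linearly stable. Part (iii) is an exact and global form of the observation of Hutt, Longtin and Schimansky-Geier \cite{HLS} that uniform additive noise shifts the Turing bifurcation.

The main step is to compute the H\"ormander span of \eqref{eq:model} for an arbitrary kernel (Proposition \ref{prop:hormander}). The nonlinearity is not polynomial, so the usual procedure \cite{HM06,HM11,GHM} of extracting constant vector fields from brackets of top degree is not available. Instead, we use the saturation of $f$ to show that the closed Lie algebra contains the interaction term and the generator of dilations separately. Dilations then turn the interaction term into constant fields. The second step is the necessity of (a). Here the motion along $\A$ may be chaotic, so that a solution near $\A$ cannot be compared pathwise with a solution on $\A$. We compare their laws instead.

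Several ingredients come from earlier work. Large inputs were used to control finite recurrent networks by Sontag and Sussmann \cite{SS}. The passage from brackets to flows by analyticity goes back to Nagano \cite{Nagano}, and the pathwise use of the roughness of Brownian motion follows \cite{FS}. Gradient estimates by Malliavin calculus, and their use for spectral gaps, are due to Hairer and Mattingly \cite{HM06,HM08}. That a dense range of the linearized control operator can replace quantitative bounds was shown for bounded noise in \cite{KNS}. For white noise, see \cite{LXZ}, and especially \cite{LL,LLS}, where a compact part of the Jacobian is compensated by finite-dimensional Gaussian shifts, as in our Lemma \ref{lem:smoothing}. Transverse exponents were used to decide uniqueness of invariant measures for models from fluid dynamics in \cite{CZH,BBP,HS}.

Some questions remain open. We prove that $\lambda_\perp>0$ produces further invariant measures only in the setting of the last sentence of Theorem \ref{thm:kernel}. We do not decide uniqueness when $\lambda_\perp=0$. Multiplicative noise and merely Lipschitz activation functions, which \cite{OT} allows, are not covered, and neither are convolution kernels on $\R^d$.

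\subsection*{Notation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $H$, and $\|\cdot\|$ also for operator norms. Bounded and Hilbert--Schmidt operators are denoted by $L(\cdot)$ and $L_2(\cdot)$. The solution of \eqref{eq:model} is $u(t;v)$, and $P_t\varphi(v):=\E\varphi(u(t;v))$. We abbreviate $\mu(\varphi):=\int\varphi\,d\mu$. The letter $C$ denotes deterministic constants that may change from line to line.

\subsection*{Organization of the paper}
Section \ref{sec:2} contains the assumptions and the construction of $\A$. Section \ref{sec:3} deals with the solutions, their linearization and the H\"ormander condition. Theorem \ref{thm:main} is proved in Section \ref{sec:4}, and Theorem \ref{thm:kernel} in Section \ref{sec:5}.

\section{Assumptions and examples}\label{sec:2}

\subsection{Assumptions on the coefficients}
Let $U$ be the closure of a non-empty open subset of $\R^d$, which may be unbounded. The following three assumptions are in force throughout.

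\begin{assumption}\label{a:kernel}
The weight $\rho$ is positive a.e.\ and integrable, normalized so that $\nu(dx):=\rho(x)\,dx$ is a probability measure. The kernel satisfies
\[\esssup_{x}\int_U\frac{|w(x,y)|^2}{\rho(y)}\,dy<\infty,\qquad \esssup_y\frac1{\rho(y)^2}\int_U|w(x,y)|^2\rho(x)\,dx<\infty.\]
\end{assumption}

By the inequalities of Cauchy--Schwarz and Minkowski, $K$ is bounded from $H$ to $L^\infty$ and from $L^1(\nu)$ to $H$. Moreover, $K\in L_2(H)$.

\begin{assumption}\label{a:f}
We have $f'>0$, and $f$ extends to a bounded holomorphic function on a strip around $\R$.
\end{assumption}

Then all derivatives of $f$ are bounded on $\R$, the limits $f(\pm\infty)$ exist, and $f'(s)\to0$ as $|s|\to\infty$.

\begin{assumption}\label{a:noise}
We have $\sum_i\|b_i\|_\infty<\infty$, and $\sum_i b_i(x)^2>0$ for a.e.\ $x\in U$.
\end{assumption}

\begin{example}
If $U$ is bounded and $\rho$ is constant, Assumption \ref{a:kernel} holds for all bounded kernels, and for $w(x,y)=J(x-y)$ with $J\in L^2_{\mathrm{loc}}$. On any domain it holds if $w(x,y)/\rho(y)$ is bounded. The logistic function, $\tanh$, $\arctan$ and the error function satisfy Assumption \ref{a:f}. A single constant profile $b_1\equiv\sigma\neq0$ satisfies Assumption \ref{a:noise}.
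\end{example}

\subsection{The nonlocal Hilbert space}
As in \cite{KT,OT}, compactness comes from a Hilbert space built from the kernel. We use the range of $K$ itself, so that no definiteness is needed. Discard any profiles that vanish identically, and consider the map
\[H\times\ell^2\ni(z,c)\mapsto Kz+\sum_ic_i\|b_i\|_\infty^{-1/2}b_i.\]
It is bounded into $L^\infty$ and Hilbert--Schmidt into $H$. Let $H_1$ be its range, with the quotient norm $\|\cdot\|_1$. Then $H_1$ is a separable Hilbert space that embeds continuously into $L^\infty$, its closed balls are compact in $H$, and
\[\|Kz\|_1\le\|z\|,\qquad\sum_i\|b_i\|_1^2\le\sum_i\|b_i\|_\infty<\infty.\]
Put $Bc:=\sum_ic_ib_i$ and $W:=(\beta_i)_i$, and let $H_B$ be the closed span of the $b_i$ in $H_1$. Then $BW$ is a Wiener process in $H_B$, and its law has full support among the continuous paths in $H_B$ that start at $0$. By Fubini's theorem, almost every sample of $BW(1)$ is non-zero a.e.\ on $U$. We fix
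\[e_0\in H_B\quad\text{with}\quad e_0\ne0\ \text{a.e.}\]

\subsection{The invariant subspace}
We center the activation function and put
\[\bar f:=\tfrac12\big(f(\infty)+f(-\infty)\big),\qquad g:=f-\bar f,\qquad g_+:=g(\infty)=-g(-\infty)>0,\]
\[a_*:=\alpha^{-1}(\bar fK1+I),\qquad G(z):=Kg(a_*+z),\qquad X_0(z):=-\alpha z+G(z).\]
The drift of \eqref{eq:model} at $u$ is $X_0(u-a_*)$. If $e\in H$ is non-zero a.e., then
\begin{equation}\label{eq:saturate}
g(z+Re)\to g_+\sgn(e)\quad\text{in }H\text{ as }R\to\infty,\text{ uniformly for bounded }\|z\|.
\end{equation}
Indeed, outside the set $\{|z|>R^{1/2}\}\cup\{|e|<2R^{-1/2}\}$, whose measure tends to zero, $z+Re$ has the sign of $e$ and modulus at least $R^{1/2}$.

\begin{definition}
Let $E$ be the smallest closed subspace of $H$ that contains all $b_i$ and satisfies $G(E)\subset E$, and let $\A:=a_*+E$. Let $\Pi$ be the orthogonal projection onto $E^\perp$. We write $\pi(v):=v-\Pi(v-a_*)$ for the nearest point of $\A$, and $\Delta(v):=\|\Pi(v-a_*)\|$ for the distance to $\A$.
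\end{definition}

\begin{definition}\label{def:ergo}
Let $\mathcal M$ be $\A$ or $H$. Equation \eqref{eq:model} is \emph{exponentially ergodic on $\mathcal M$} if there are an invariant probability measure $\mu$ on $\mathcal M$, a rate $\lambda_0>0$ and a locally bounded function $c$ on $\mathcal M$ such that
\[|P_t\varphi(v)-\mu(\varphi)|\le c(v)e^{-\lambda_0t}\Lip(\varphi),\qquad v\in\mathcal M,\ t\ge0,\]
for all bounded Lipschitz functions $\varphi$. It is \emph{exponentially mixing on $\mathcal M$} if this holds with $\Lip(\varphi)+\|\varphi\|_\infty$ in place of $\Lip(\varphi)$.
\end{definition}

These are the notions of \cite{OT}, with the added requirement that $c$ be locally bounded, which the estimates there satisfy. Either property implies that $\mu$ is the only invariant probability measure on $\mathcal M$.

\section{Solutions and their linearization}\label{sec:3}

\subsection{Pathwise estimates}
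The drift is globally Lipschitz on $H$, with constant $L:=\alpha+\|K\|\Lip(f)$. Hence \eqref{eq:model} has a unique solution for every continuous noise path, $\|u(t;v)-u(t;v')\|\le e^{Lt}\|v-v'\|$, and $\{P_t\}$ is a Markovian Feller semigroup. With $Z(t):=\int_0^te^{-\alpha(t-s)}B\,dW(s)$, we have
\begin{equation}\label{eq:mild}
u(t;v)-a_*=e^{-\alpha t}(v-a_*)+\int_0^te^{-\alpha(t-s)}Kg(u(s;v))\,ds+Z(t).
\end{equation}
The integral has $H_1$-norm at most $g_+/\alpha$. If $v-a_*\in H_1$, then $u(\cdot\,;v)-a_*$ is continuous in $H_1$.

\begin{lemma}\label{lem:minimal}
$\A$ is invariant, and it is contained in every non-empty closed invariant affine subspace.
\end{lemma}
\begin{proof}
For $v\in\A$, equation \eqref{eq:mild} can be solved in $E$, which gives invariance. Let $\A'$ be invariant, with direction space $E'$. For $p\perp E'$ and $a\in\A'$, the process $\langle p,u(t;a)\rangle$ is constant, so its martingale part and its drift vanish. Thus $b_i\in E'$ and $X_0(a-a_*)\in E'$. Add the drifts at $a\pm Re_0\in\A'$ and let $R\to\infty$. By \eqref{eq:saturate}, we get $a-a_*\in E'$. Hence $\A'=a_*+E'$ and $G(E')\subset E'$, so that $E\subset E'$.
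\end{proof}

The map $G$ is Fr\'echet differentiable on $H$, with $DG(z)\xi=K(f'(a_*+z)\xi)$. This derivative is bounded in $L_2(H)$. It is Lipschitz as a map into $L(H)$, because $K$ maps $L^1(\nu)$ to $H$.

Let $\Gamma_{s,t}$ be the propagator of $\dot\xi=-\alpha\xi+K(f'(u(t;v))\xi)$. For $T>0$, put
\[\mathcal H:=L^2([0,T];\ell^2),\qquad Ah:=\int_0^T\Gamma_{s,T}Bh(s)\,ds,\quad h\in\mathcal H.\]
Gr\"onwall's lemma and the variation of constants formula give the following facts. The constants in them depend on $T$, but not on $v$ or on the noise path.
\begin{itemize}
\item If $(v,W)$ is replaced by $(v+\xi,W+\int_0^\cdot h)$, then $u(T;v)$ changes by
\begin{equation}\label{eq:taylor}
\Gamma_{0,T}\xi+Ah+O(\|\xi\|^2+\|h\|_{\mathcal H}^2),
\end{equation}
and $\Gamma_{0,T}$ and $A$ change by $O(\|\xi\|+\|h\|_{\mathcal H})$ in operator norm.
\item The operator $A$ is bounded, $\|\Gamma_{s,t}\|\le e^{L(t-s)}$, and $\Gamma_{0,T}-e^{-\alpha T}\Id$ is bounded in $L_2(H)$.
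\end{itemize}
If $v=a\in\A$, then $\Gamma_{s,t}E\subset E$ and $A\mathcal H\subset E$. Therefore $\Xi_t(a):=\Pi\Gamma_{0,t}|_{E^\perp}$ is the propagator of \eqref{eq:transverse}. If $E\neq H$, it satisfies $|\log\|\Xi_t(a)\||\le Lt$. Since $u(T;a)\in\A$, formula \eqref{eq:taylor} yields
\begin{equation}\label{eq:normal}
\big\|\Pi(u(T;a+\xi)-a_*)-\Xi_T(a)\xi\big\|\le C\|\xi\|^2,\qquad a\in\A,\ \xi\in E^\perp.
\end{equation}

For $\delta\in(0,1]$, we introduce an equivalent norm on $H$ and a convex Lyapunov function,
\[|z|_\delta:=\inf_{z_1\in H_1}\big(\|z_1\|_1+\delta^{-1}\|z-z_1\|\big),\qquad V(v):=\exp|v-a_*|_\delta.\]
Clearly $V\geq 1$ and $V(v')\le e^{\|v-v'\|/\delta}V(v)$. By \eqref{eq:mild},
\[|u(t;v)-a_*|_\delta\le e^{-\alpha t}|v-a_*|_\delta+g_+/\alpha+\|Z(t)\|_1.\]
The law of $Z(t)$ is that of $BW(1)$ multiplied by a number in $[0,(2\alpha)^{-1/2}]$. Fernique's theorem thus gives constants $c_1,c_2$, \emph{independent of $\delta$ and $t$}, such that
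\begin{equation}\label{eq:lyap}
P_tV\le c_1V^{e^{-\alpha t}},\qquad P_tV^2\le c_2V^2.
\end{equation}

\subsection{An accessible point}
By \eqref{eq:saturate}, the point $a_\circ:=a_*+\alpha^{-1}g_+K\sgn(e_0)$ belongs to $\A$.

\begin{lemma}\label{lem:access}
For all $\eps,r,t_1>0$, there is an a.s.\ finite stopping time $\tau$ with values in $t_1\N$ such that $\|u(\tau;v)-a_\circ\|\le\eps$ for all $v\in H$ with $\|v\|\le r$.
\end{lemma}
\begin{proof}
By \eqref{eq:mild}, there is $r_1$ with $\|u(s;v)-Z(s)\|\le r_1$ for all $s\ge0$ and $\|v\|\le r$. We first construct $t\in t_1\N$ and an event $\Omega_0$ of positive probability, determined by the noise on $[0,t]$, on which $\|u(t;v)-a_\circ\|\le\eps$ for all $\|v\|\le r_1+1$.

For such $v$, the function $u(s;v)-Z(s)$ stays in a fixed bounded set. Given $\eta\in(0,1)$, use \eqref{eq:saturate} to choose $R$ such that $\|g(u(s;v))-g_+\sgn(e_0)\|\le\eta$ whenever $\|Z(s)-Re_0\|\le1$. Take $t>2$ in $t_1\N$ with $e^{-\alpha t}\le\eta$. Choose a continuous path in $H_B$ that vanishes at $0$ and $t$ and equals $Re_0$ on $[\eta,t-\eta]$. Let $\Omega_0$ be the event that $Z$ stays within distance $\eta$ of this path. It has positive probability by the support property of $BW$. On $\Omega_0$, formula \eqref{eq:mild} gives $\|u(t;v)-a_\circ\|\le C\eta$, with $C$ independent of $\eta$. So it suffices to take $\eta$ small.

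The event $\{\liminf_j\|Z(jt)\|<1\}$ is a tail event of the noise increments. It has positive probability, since $\inf_j\P(\|Z(jt)\|\le\frac12)>0$, and hence probability one. By the conditional Borel--Cantelli lemma, there is a.s.\ a first $j$ such that $\|Z(jt)\|\le1$ and the increments on $[jt,(j+1)t]$ lie in $\Omega_0$. Put $\tau:=(j+1)t$.
\end{proof}

\subsection{The H\"ormander condition}

\begin{proposition}\label{prop:hormander}
Let $T>0$ and $v\in a_*+H_1$. Almost surely, the closure of the range of $A$ contains $E$.
\end{proposition}
\begin{proof}
Write $\omega:=BW$. Almost surely, for every rational $s\in[0,T)$ and every $i$, there are $t_j\downarrow s$ such that
\begin{equation}\label{eq:rough}
(t_j-s)^{-1/2}(\omega(t_j)-\omega(s))\to b_i\quad\text{in }H_1.
\end{equation}
Indeed, $\sqrt n(\omega(s+1/n)-\omega(s))$ lies in a given ball around $b_i$ with a positive probability that does not depend on $n$. It therefore does so infinitely often with positive probability, and then almost surely by Blumenthal's zero--one law. We fix such a path. The rest of the proof is deterministic.

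Let $p_T\perp A\mathcal H$, and put $p(t):=\Gamma_{t,T}^*p_T$ and $z(t):=u(t;v)-a_*$. Then $\dot p=-DX_0(z)^*p$, and $\langle p(t),b_i\rangle=0$ for all $t\in[0,T]$ and all $i$. We have to show that $p_T\perp E$.

We work in the Lie algebra of real analytic maps $H_1\to H_1$, with bracket $[X,Y]:=DY\,X-DX\,Y$, and we identify vectors with constant maps. This algebra contains $G$ and $X_0$, by Assumption \ref{a:f} and since $H_1\subset L^\infty$. Define
\[\mathfrak N:=\{Y\colon\langle p(t),Y(z(t))\rangle=0\text{ for all }t\in[0,T]\},\qquad\mathfrak T:=\{X\colon[X,\mathfrak N]\subset\mathfrak N\},\]
and $\mathfrak I:=\mathfrak T\cap\mathfrak N$. By the Jacobi identity, $\mathfrak T$ is a Lie algebra and $[\mathfrak T,\mathfrak I]\subset\mathfrak I$. Each of the three spaces is defined by conditions that are linear and continuous in finitely many values $Y(z)$ and $DY(z)\xi$. This has two consequences for each of them.
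\begin{enumerate}[(A)]
\item It is closed under limits $Y_n\to Y$, with $Y$ analytic, in which $Y_n(z)\to Y(z)$ and $DY_n(z)\xi\to DY(z)\xi$ for all $z,\xi\in H_1$.
\item If $Y_s(z)$ is analytic in $(s,z)\in\R\times H_1$, and the space contains $\partial_s^nY_s|_{s=0}$ for all $n\ge0$, then it contains $Y_s$ for all $s$.
\end{enumerate}

\emph{Step 1: $H_B\subset\mathfrak I$.} Let $Y\in\mathfrak N$. The paths $p$ and $z-\omega$ are continuously differentiable. Divide the increment of $\langle p,Y(z)\rangle$ over $[s,t_j]$ by $(t_j-s)^{1/2}$. Then \eqref{eq:rough} gives $\langle p(s),DY(z(s))b_i\rangle=0$ for rational $s$, and by continuity for all $s$. Hence $b_i\in\mathfrak T$. As $b_i\in\mathfrak N$, the claim follows from (A).

\emph{Step 2: $X_0\in\mathfrak T$.} Let $Y\in\mathfrak N$. By Step 1 and (B), $Y(\cdot+e)\in\mathfrak N$ for all $e\in H_B$. In particular,
\[\big\langle p(t),Y\big(z(t)-\omega(t)+\omega(s)\big)\big\rangle=0\qquad\text{for all }s,t\in[0,T].\]
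Differentiation in $t$ at $t=s$ gives $\langle p(s),[X_0,Y](z(s))\rangle=0$.

\emph{Step 3: separation of the drift.} Let $F$ be the space of constant maps in $\mathfrak I$, and let $e\in F$. For $n\geq1$, the $n$-th derivative of $X_0$ in the direction $e$ is an iterated bracket with $e$, so it lies in $\mathfrak I$. By (B), $X_0(\cdot+e)-X_0\in\mathfrak I$. Adding $\alpha e$, we get
\begin{equation}\label{eq:differences}
G(\cdot+e)-G\in\mathfrak I,\qquad e\in F.
\end{equation}
As $R\to\infty$, the maps $G(\cdot+Re_0)+G(\cdot-Re_0)$ tend to $0$ in the sense of (A). This follows from \eqref{eq:saturate}, from $f'(\pm\infty)=0$ and dominated convergence, and from the boundedness of $K\colon H\to H_1$. So \eqref{eq:differences} implies that $G\in\mathfrak I$, and then that $G(\cdot+e)\in\mathfrak I$ for all $e\in F$. Moreover, $\mathfrak T$ contains $\alpha^{-1}(G-X_0)$, which is the identity map $\Id$.

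\emph{Step 4: dilations.} Let $Y\in\mathfrak I$ and $Y_s(z):=Y(\exp(s)z)$. Since $DY(z)z=[\Id,Y](z)+Y(z)$, we have
\[\partial_s^nY_s|_{s=0}=\big([\Id,\cdot\,]+1\big)^nY\in\mathfrak I.\]
By (B), $Y_s\in\mathfrak I$ for all $s$. Letting $s\to-\infty$ and using (A), we obtain $Y(0)\in F$. The choice $Y=G(\cdot+e)$ shows that $G(F)\subset F$.

The closure of $F$ in $H$ thus contains all $b_i$ and is mapped into itself by $G$. Hence it contains $E$. Since $F\subset\mathfrak N$, we conclude that $p_T\perp E$.
\end{proof}

\section{Existence and uniqueness of invariant measures}\label{sec:4}

For a function $\varphi$ on $\mathcal M\in\{\A,H\}$, put
\[\|\varphi\|_V:=\sup_{\mathcal M}\frac{|\varphi|}{V},\qquad[\varphi]:=\sup_{a\ne a'\in\A}\frac{|\varphi(a)-\varphi(a')|}{\|a-a'\|\max(V(a),V(a'))}.\]

\subsection{A smoothing estimate}
We allow the test function to depend on the transverse propagator, because this is needed in Subsection \ref{subsec:nec}.

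\begin{lemma}\label{lem:smoothing}
There are $T,C>0$ and $\delta\in(0,1]$, with $e^{-\alpha T}\le\frac12$, such that the following holds. Let $\Psi\colon\A\times L(E^\perp)\to\R$ be continuous, with
\[\|\Psi(\cdot,M)\|_V\le\ell_0,\qquad[\Psi(\cdot,M)]\le\ell_1,\qquad\Lip(\Psi(a,\cdot))\le\ell_2\]
for all $a$ and $M$. Then $\psi(a):=\E\Psi(u(T;a),\Xi_T(a))$ satisfies $[\psi]\le\frac12\ell_1+C(\ell_0+\ell_2)$.
\end{lemma}
\begin{proof}
Choose $T$ with $e^{-\alpha T}\le\frac12$ and $2e^{-\alpha T}c_2^{1/2}\le\frac12$, and then $R$ with $c_1e^{LT}e^{-R/2}\le\frac12$. Neither choice depends on $\delta$. The set $\mathcal K:=\{a\in\A\colon\|a-a_*\|_1\le R\}$ is compact in $H$.

\emph{Step 1: the controls.} Fix orthonormal bases $(h_j)$ of $\mathcal H$ and $(\epsilon_l)$ of $E$, and put $\zeta_j:=\int_0^Th_j\cdot dW$. Call a random operator $\Theta\colon E\to\mathcal H$ \emph{smooth} if, for some $n$ and some $\chi_{jl}\in C_c^\infty(\R^n)$,
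\[\Theta\xi=\sum_{j,l\le n}\chi_{jl}(\zeta_1,\dots,\zeta_n)\langle\xi,\epsilon_l\rangle h_j.\]
Smooth operators are dense in $L^2(\Omega;L_2(E,\mathcal H))$, where $\Omega$ carries the $\sigma$-algebra of the noise on $[0,T]$.

Let $a\in\mathcal K$. By Proposition \ref{prop:hormander}, $A^*$ is a.s.\ injective on $E$. So the bounded map $\Theta\mapsto A\Theta$ into $L^2(\Omega;L_2(E))$ has an injective adjoint, and hence dense range. Approximating $\Gamma_{0,T}|_E-e^{-\alpha T}\Id$, we find a smooth $\Theta$ with
\begin{equation}\label{eq:control}
\big(\E\|\Gamma_{0,T}|_E-A\Theta\|^2\big)^{1/2}<2e^{-\alpha T}.
\end{equation}
With the same $\Theta$, this inequality persists in a neighborhood of $a$ in $\A$. Finitely many such neighborhoods cover $\mathcal K$.

For small $\delta$, they also cover $\{a\in\A\colon|a-a_*|_\delta\le R\}$. Indeed, any sequence $a_n\in\A$ with $|a_n-a_*|_{\delta_n}\le R$ and $\delta_n\to0$ has a subsequence that converges to a point of $\mathcal K$. Fix such a $\delta$. If $|a-a_*|_\delta\le R$, assign to $a$ one of the finitely many operators $\Theta$ for which \eqref{eq:control} holds. Otherwise, assign $\Theta:=0$. By \eqref{eq:lyap} and the choice of $T$ and $R$, we have in both cases
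\begin{equation}\label{eq:half}
\E\big[V(u(T;a))\,\|\Gamma_{0,T}|_E-A\Theta\|\big]\le\tfrac12V(a).
\end{equation}

\emph{Step 2: shifting the noise.} Let $\xi\in E$ be a unit vector, and put $W^s:=W-s\int_0^\cdot\Theta\xi$. This changes only $(\zeta_1,\dots,\zeta_n)$, by a map that is $O(s)$-close to the identity in $C^1$ and equals the identity outside a fixed compact set. For small $s>0$, the law of $W^s$ therefore has a density $1+O(s)$ with respect to the law of $W$, with a uniform error bound. Consequently, replacing $W$ by $W^s$ in the definition of $\psi(a+s\xi)$ changes its value by at most $Cs\ell_0V(a)$.

Now compare the data $(a+s\xi,W^s)$ with $(a,W)$. By \eqref{eq:taylor}, the solutions at time $T$ differ by $s(\Gamma_{0,T}-A\Theta)\xi+O(s^2)$. The transverse propagators differ by $O(s)$. With \eqref{eq:half}, this gives
\[\limsup_{s\downarrow0}\frac{|\psi(a+s\xi)-\psi(a)|}{s}\le\big(\tfrac12\ell_1+C(\ell_0+\ell_2)\big)V(a).\]
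Since $\psi$ is continuous and $V$ is convex, the claim follows by integrating along segments.
\end{proof}

From now on, $T$ and $\delta$ are fixed as in Lemma \ref{lem:smoothing}. By iteration and \eqref{eq:lyap},
\begin{equation}\label{eq:DF}
[P_{nT}\varphi]\le2^{-n}[\varphi]+C\|\varphi\|_V,\qquad n\ge1.
\end{equation}

\subsection{Exponential ergodicity on the invariant subspace}
By \eqref{eq:mild}, the expectation of $\|u(t;a_*)-a_*\|_1$ is bounded in $t$. The Krylov--Bogoliubov theorem \cite[Theorem 3.1.1]{DPZ} gives an invariant probability measure $\mu$ on $\A$, and $\mu(V)\le c_1$ by \eqref{eq:lyap}. We use the following variant of the spectral gap argument in \cite{HM08} twice.

\begin{lemma}\label{lem:gap}
Let $\mathcal M\in\{\A,H\}$, $t_1\in T\N$ and $P:=P_{t_1}$. Let $N$ be a $[0,\infty]$-valued seminorm on the continuous functions on $\mathcal M$ with $\|\varphi\|_V<\infty$, such that $N(\varphi)\le C\Lip(\varphi)$. Suppose that there are $\theta<1$ and $p>0$ such that
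\begin{enumerate}[(a)]
\item $N(P\varphi)\le\theta N(\varphi)+C\|\varphi\|_V$;
\item $|\varphi(v)-\varphi(a_\circ)|\le CN(\varphi)\|v-a_\circ\|^p$ for all $v$ in a fixed neighborhood of $a_\circ$ in $\mathcal M$.
\end{enumerate}
Then there is $\lambda_0>0$ such that $|P_t\varphi(v)-\mu(\varphi)|\le CV(v)e^{-\lambda_0t}\Lip(\varphi)$ for all $v\in\mathcal M$, $t\geq0$ and all Lipschitz functions $\varphi$.
\end{lemma}
\begin{proof}
Put $\|\varphi\|_*:=\min_{c\in\R}\|\varphi-c\|_V$ and $Q(\varphi):=N(\varphi)+\|\varphi\|_*$. As $N$ vanishes on constants and $\|P^n\varphi\|_V\le c_1\|\varphi\|_V$, condition (a) gives
\begin{equation}\label{eq:iterate}
N(P^n\varphi)\le\theta^nN(\varphi)+C\|\varphi\|_*.
\end{equation}
We claim that $\eps_n:=\sup_{Q(\varphi)\le1}\|P^n\varphi\|_*$ tends to $0$. Subtracting a constant, we may assume that $\|\varphi\|_V\le1$. Let $r\ge V(a_\circ)$. If $V(v)>r$, then \eqref{eq:lyap} gives
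\[|P^n\varphi(v)-P^n\varphi(a_\circ)|\le Cr^{-1/2}V(v),\qquad n\geq1.\]
The set $\{V\le r\}$ is bounded. Let $\tau$ be the stopping time of Lemma \ref{lem:access} for this set and a small $\eps$. Apply the Markov property at $\tau$ to the solutions that start at $v$ and at $a_\circ$. By (b), \eqref{eq:iterate} and \eqref{eq:lyap},
\[|P^n\varphi(v)-P^n\varphi(a_\circ)|\le C\eps^p+2c_2^{1/2}r\,\P(\tau>nt_1)^{1/2}\qquad\text{if }V(v)\le r.\]
Letting $n\to\infty$, then $\eps\to0$, and then $r\to\infty$ proves the claim.

Applying \eqref{eq:iterate} to $P^n\varphi$, we get $Q(P^{2n}\varphi)\le(C\theta^n+C\eps_n+\eps_{2n})Q(\varphi)$. The factor is at most $\frac12$ for large $n$, so $Q(P^n\varphi)$ decays geometrically. To conclude, note that $Q(\varphi)\le C\Lip(\varphi)$, that $\Lip(P_s\varphi)\le e^{Ls}\Lip(\varphi)$, and that
\[|P^n\varphi(v)-\mu(\varphi)|\le\|P^n\varphi\|_*\big(V(v)+\mu(V)\big).\qedhere\]
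\end{proof}

\begin{theorem}\label{thm:onA}
There are $C,\lambda_0>0$ such that $|P_t\varphi(a)-\mu(\varphi)|\le CV(a)e^{-\lambda_0t}\Lip(\varphi)$ for all $a\in\A$, $t\ge0$ and all Lipschitz functions $\varphi$ on $\A$.
\end{theorem}
\begin{proof}
By \eqref{eq:DF}, Lemma \ref{lem:gap} applies with $\mathcal M=\A$, $t_1=T$, $N=[\,\cdot\,]$ and $p=1$.
\end{proof}

This proves Theorem \ref{thm:main} (i). In particular, the stationary solution with law $\mu$ is mixing, and so it is ergodic under every non-zero time shift. If $E\ne H$, subadditivity gives
\[\lambda_\perp=\lim_{t\to\infty}\frac1t\int_\A\E\log\|\Xi_t(a)\|\,\mu(da)\in[-L,L].\]

\subsection{Sufficiency of the criterion}

\begin{theorem}\label{thm:suff}
If $\lambda_\perp<0$, then \eqref{eq:model} is exponentially ergodic on $H$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:onA}, we may assume that $E\ne H$.

\emph{Step 1: a small moment of $\Xi$.} Choose $t_0\in T\N$ such that the Lipschitz function $\phi(a):=\E\log\|\Xi_{t_0}(a)\|$ satisfies $\mu(\phi)\le-1$. By Theorem \ref{thm:onA}, there is $C_0>0$ such that, for all $n$,
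\[\E\log\|\Xi_{nt_0}(a)\|\le\sum_{j<n}P_{jt_0}\phi(a)\le-n+C_0V(a).\]
Fix $n\ge2+8C_0c_1^2$, and put $t_1:=nt_0$ and $P:=P_{t_1}$. Fix $p\in(0,\frac14]$ with $e^{pLt_1}\le2$ and $p(Lt_1)^2\le1$, and put $\tilde V:=1+4C_0pV$. We have $e^x\le1+x+x^2$ for $|x|\le1$, and $PV\le c_1V^{1/2}\le\frac14V+c_1^2$. Therefore
\begin{equation}\label{eq:moment}
\begin{split}
\E\big[\|\Xi_{t_1}(a)\|^p\,\tilde V(u(t_1;a))\big]&\le1+p\big(1-n+C_0V(a)\big)+8C_0p\big(\tfrac14V(a)+c_1^2\big)\\
&\le1-p+3C_0pV(a)\le(1-p)\tilde V(a).
\end{split}
\end{equation}

\emph{Step 2: a transverse seminorm.} For $d_0\in(0,1]$, to be chosen below, put
\[N_\perp(\varphi):=\sup_{0<\Delta(v)\le d_0}\frac{|\varphi(v)-\varphi(\pi(v))|}{\Delta(v)^p\,\tilde V(\pi(v))}.\]
Let $\Delta(v)\le d_0e^{-Lt_1}$, and write $a:=\pi(v)$, $v':=u(t_1;v)$ and $a':=u(t_1;a)$. Both $\Delta(v')$ and $\|\pi(v')-a'\|$ are at most $e^{Lt_1}\Delta(v)\le d_0$. By \eqref{eq:normal} at time $t_1$ and the bound $\|\Xi_{t_1}\|\ge e^{-Lt_1}$, we also have
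\[\Delta(v')\le(1+Cd_0)\|\Xi_{t_1}(a)\|\Delta(v).\]
Passing from $v'$ to $a'$ through $\pi(v')$, we obtain
\[|\varphi(v')-\varphi(a')|\le(1+Cd_0)N_\perp(\varphi)\,\Delta(v)^p\|\Xi_{t_1}(a)\|^p\tilde V(a')+C[\varphi]\Delta(v)V(a'),\]
with $C$ independent of $d_0$. Fix $d_0$ such that $\theta:=(1+Cd_0)(1-p)<1$. Take expectations and use \eqref{eq:moment}. For the remaining range $d_0e^{-Lt_1}<\Delta(v)\le d_0$, use the bound $|P\varphi|\le c_1\|\varphi\|_VV$. Together, these give
\[N_\perp(P\varphi)\le\theta N_\perp(\varphi)+C_1\big([\varphi]+\|\varphi\|_V\big)\]
for some $C_1>0$. By \eqref{eq:DF}, the seminorm $N:=N_\perp+4C_1[\,\cdot\,]$ satisfies condition (a) of Lemma \ref{lem:gap} on $H$, with the factor $\max(\theta,\frac34)$. It satisfies (b) because $a_\circ\in\A$, and clearly $N(\varphi)\le C\Lip(\varphi)$. Lemma \ref{lem:gap} completes the proof.
\end{proof}

\subsection{Necessity of the criterion}\label{subsec:nec}
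We need the following part of the multiplicative ergodic theorem, see \cite{GQ}. Let $(M_j)$ be a stationary ergodic sequence of uniformly bounded operators on a separable Hilbert space. Suppose that the exponential growth rate $\Lambda$ of $\|M_n\cdots M_1\|$ is strictly larger than that of the essential norm of $M_n\cdots M_1$. Then, almost surely, there is a closed proper subspace such that
\begin{equation}\label{eq:met}
\lim_{n\to\infty}n^{-1}\log\|M_n\cdots M_1\xi\|=\Lambda
\end{equation}
for every $\xi$ outside this subspace.

\begin{theorem}\label{thm:nec}
If \eqref{eq:model} is exponentially mixing on $H$, then $\lambda_\perp<0$.
\end{theorem}
\begin{proof}
The limiting measure must be $\mu$. Testing with $\min(\Delta,1)$, which vanishes on $\A$, gives
\begin{equation}\label{eq:decay}
\E\min\big(\Delta(u(t;v)),1\big)\le2c(v)e^{-\lambda_0t},
\end{equation}
with $c$ locally bounded. Suppose that $\Lambda:=\lambda_\perp T\ge0$. Put $\gamma:=\lambda_0T/2$ and $\eta:=\gamma/20$. In what follows, constants do not depend on $n$.

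\emph{Step 1: typical transverse propagators.} For a solution on $\A$, let $M_j$ be the propagator of \eqref{eq:transverse} over $[(j-1)T,jT]$. It is a compact perturbation of $e^{-\alpha T}\Id$, so the theorem quoted above applies to the stationary solution. By separability, there is a deterministic unit vector $\xi\in E^\perp$ for which \eqref{eq:met} has positive probability.

Moreover, almost surely, for all large $n$,
\begin{equation}\label{eq:twoparam}
\|M_j\cdots M_{i+1}\|\le e^{\Lambda(j-i)+\eta n}\qquad\text{for all }0\le i\le j\le n.
\end{equation}
To see this, choose $m$ with $\E\log\|M_m\cdots M_1\|\le m(\Lambda+\eta/2)$, and split the product into blocks of length $m$. By Birkhoff's theorem, the logarithm of its norm is at most $(j-i)(\Lambda+\eta/2)+o(n)$, uniformly in $i\le j\le n$.

Let $\mathcal Q_n\subset L(E^\perp)^n$ be the set of sequences that satisfy \eqref{eq:twoparam} and
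\[\|M_n\cdots M_1\xi\|\ge e^{(\Lambda-\eta)n}.\]
By Fubini's theorem, there are $a\in\A$ and $q>0$ such that, for the solution starting at $a$,
\begin{equation}\label{eq:typical}
\P\big((M_1,\dots,M_n)\in\mathcal Q_n\big)\ge2q\qquad\text{for all large }n.
\end{equation}

\emph{Step 2: a solution close to $\A$.} Put
\[\eps:=e^{-(\Lambda+\gamma)n},\qquad u_j:=u(jT;a+\eps\xi),\qquad\xi_j:=\Pi(u_j-a_*),\]
and let $\tau$ be the first $j$ with $\|\xi_j\|>e^{-\gamma n/2}$. Note that $\tau\geq1$. We define a chain on $\A$, starting from $a_0:=a$. Given $a_{j-1}$, run \eqref{eq:model} from $a_{j-1}$ over $[(j-1)T,jT]$, with the same noise as for $u_j$. Let $a_j'$ be the endpoint, and let $\hat M_j$ be the transverse propagator. Put $a_j:=\pi(u_j)$ if $j\le\tau$, and $a_j:=a_j'$ otherwise. By the Lipschitz bound for the flow and by \eqref{eq:normal},
\begin{equation}\label{eq:errors}
\|a_j-a_j'\|\le Ce^{-\gamma n/2}\ \text{ for all }j,\qquad\|\xi_j-\hat M_j\xi_{j-1}\|\le Ce^{-\gamma n/2}\|\xi_{j-1}\|\ \text{ for }j\le\tau.
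\end{equation}
The first bound and \eqref{eq:lyap} give $\E V(a_j)\le C\,\E V(a_j')\le C(\E V(a_{j-1}))^{1/2}$. Hence $\E V(a_j)$ and $\E V(a'_j)$ are bounded, uniformly in $j$ and $n$.

\emph{Step 3: comparison of laws.} Equip $L(E^\perp)^n$ with the maximum of the operator norms, and put
\[\Psi_n:=\big(1-e^{\gamma n/4}\operatorname{dist}(\cdot,\mathcal Q_n)\big)_+.\]
Regard $\Psi_n$ as a function of a further variable in $\A$, on which it does not depend. For $j=n,\dots,1$ and $v\in\A$, define
\[\Psi_{j-1}(v,m_1,\dots,m_{j-1}):=\E\Psi_j\big(u(T;v),m_1,\dots,m_{j-1},\Xi_T(v)\big).\]
These functions take values in $[0,1]$ and are $e^{\gamma n/4}$-Lipschitz in the operator variables. By Lemma \ref{lem:smoothing} and backward induction, $[\Psi_j(\cdot,m_1,\dots,m_j)]\le Ce^{\gamma n/4}$ for all $j$. Since $a_{j-1}$ and $\hat M_1,\dots,\hat M_{j-1}$ are determined by the noise up to time $(j-1)T$,
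\[\E\Psi_j(a_j',\hat M_1,\dots,\hat M_j)=\E\Psi_{j-1}(a_{j-1},\hat M_1,\dots,\hat M_{j-1}).\]
By Step 2, replacing $a_j'$ by $a_j$ on the left changes the expectation by at most $Ce^{-\gamma n/4}$. Summing over $j$, we get
\[\big|\E\Psi_n(\hat M_1,\dots,\hat M_n)-\Psi_0(a)\big|\le Cne^{-\gamma n/4}.\]
Now $\Psi_0(a)\ge2q$ by \eqref{eq:typical}. So, for large $n$, with probability at least $q$, there is $(\tilde M_j)\in\mathcal Q_n$ with $\max_j\|\hat M_j-\tilde M_j\|\le e^{-\gamma n/4}$.

\emph{Step 4: the contradiction.} On this event, \eqref{eq:errors} shows that $r_j:=\xi_j-\tilde M_j\xi_{j-1}$ satisfies $\|r_j\|\le Ce^{-\gamma n/4}\|\xi_{j-1}\|$ for $j\le\min(\tau,n)$. For these $j$,
\[\xi_j=\eps\tilde M_j\cdots\tilde M_1\xi+\sum_{i=1}^j\tilde M_j\cdots\tilde M_{i+1}r_i.\]
Let $S:=\max_{j\le\min(\tau,n)}e^{-\Lambda j}\|\xi_j\|$. By \eqref{eq:twoparam}, the sum has norm at most $Cne^{(\eta-\gamma/4)n}e^{\Lambda j}S$. Thus $S\le\eps e^{\eta n}+Cne^{(\eta-\gamma/4)n}S$, which gives $S\le2\eps e^{\eta n}$ for large $n$.

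As $\Lambda\ge0$, it follows that $\|\xi_j\|\le2e^{(\eta-\gamma)n}<e^{-\gamma n/2}$ for $j\le\min(\tau,n)$. Therefore $\tau>n$. Using the formula for $j=n$, and $3\eta<\gamma/4$, we find that
\[\Delta(u_n)=\|\xi_n\|\ge\eps e^{\Lambda n}\big(e^{-\eta n}-Cne^{(2\eta-\gamma/4)n}\big)\ge\tfrac12e^{-(\gamma+\eta)n}\]
with probability at least $q$, for all large $n$. Since $\gamma+\eta<\lambda_0T$ and $a+\eps\xi\to a$, this contradicts \eqref{eq:decay}.
\end{proof}

Exponential ergodicity implies exponential mixing by definition. The proof of Theorem \ref{thm:main} is therefore complete.

\section{The role of the kernel}\label{sec:5}

If $KH\subset E$, then $\Xi_t=e^{-\alpha t}\Id$, so that $\lambda_\perp\le-\alpha$ and Theorem \ref{thm:suff} applies. We first give two conditions for this inclusion.

\subsection{Generic kernels}

\begin{proof}[Proof of Theorem \ref{thm:kernel} (i)]
Put $h:=K\sgn(e_0)$ and $\chi:=h/e_0$. By \eqref{eq:saturate}, $K\sgn(e)\in E$ for every $e\in E$ that is non-zero a.e. Hence $h\in E$. For all but countably many $c\in\R$, the function $h-ce_0$ is non-zero a.e., and so
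\[K\big(\sgn(e_0)\sgn(\chi-c)\big)=K\sgn(h-ce_0)\in E.\]
The functions $\sgn(\chi-c)$ span a dense subspace of $L^2(\sigma(\chi))$. Thus $KH\subset E$ whenever $L^2(\sigma(\chi))=H$. This condition does not involve $\alpha$, $f$, $I$ or the intensity of the noise. The map $w\mapsto h$ is a bounded linear surjection from $C(U\times U)$ onto $C(U)$, and hence open. It therefore suffices to verify the condition for a residual set of $h\in C(U)$.

For $\phi\in C(U)$ and $n\in\N$, let $O_{\phi,n}$ be the set of all $h\in C(U)$ such that $\|\psi(h/e_0)-\phi\|<1/n$ for some bounded continuous $\psi\colon\R\to\R$. It is open by dominated convergence.

To see that it is dense, let $h_0\in C(U)$ and $\eps>0$. By Lusin's theorem, there are finitely many disjoint compact sets $U_l$, of total measure at least $1-\eps$, and distinct numbers $s_l$, with the following properties. On each $U_l$, the function $e_0$ is continuous, $\phi$ oscillates by less than $\eps$, and $|s_le_0-h_0|<\eps$. Tietze's theorem gives $h\in C(U)$ with $\|h-h_0\|_\infty\le\eps$ and $h=s_le_0$ on each $U_l$. Choose $\psi$ with $\|\psi\|_\infty\le\|\phi\|_\infty$ and $\psi(s_l)\in\phi(U_l)$. Then $h\in O_{\phi,n}$ if $\eps$ is small.

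The intersection of the sets $O_{\phi,n}$, over $n\in\N$ and over $\phi$ in a countable dense set, is the required residual set.
\end{proof}

\subsection{Equitable partitions}

\begin{proof}[Proof of Theorem \ref{thm:kernel} (ii)]
Let $E'\subset L^2(\G)$ be the closed span of the $b_i$ and $KL^2(\G)$. Since $a_*$ is $\G$-measurable, $G(E')\subset E'$, and so $E\subset E'$.

For the converse, note that $E\cap L^\infty$ is dense in $E$, because its closure contains the $b_i$ and $G(E)$. Let $p\perp E$, $q:=K^*p$ and $e\in E\cap L^\infty$. As $1\in E$, we have $\langle q,g(a_*+e+c)\rangle=0$ for all $c\in\R$. Let $m$ be the image of the signed measure $q\nu$ under $a_*+e$. Differentiating in $c$, we get
\[\int f'(c+s)\,m(ds)=0\qquad\text{for all }c\in\R.\]
The Fourier transform of $f'\in L^1(\R)$ does not vanish near $0$. That of $m$ is entire, since $m$ has compact support. Hence $m=0$. Replacing $e$ by $e/s$, and using continuity at $s=0$, we find that
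\[\int_Ue^{i(sa_*+e)}q\,d\nu=0\qquad\text{for all }s\in\R,\ e\in E\cap L^\infty.\]
These exponentials span a dense subspace of the complexification of $L^2(\G')$, where $\G'$ is generated by $a_*$, $E$ and the null sets. Therefore $KL^2(\G')\subset E\subset L^2(\G')$. In particular, $K1$ is $\G'$-measurable, and hence so is $I=\alpha a_*-\bar fK1$. It follows that $\G\subset\G'$ and $E'\subset E$.

Finally, if $L^2(\G)=H$, then $KH\subset E$.
\end{proof}

\begin{remark}
The condition $L^2(\G)=H$ is sharp in the following sense. If it fails, pick a non-zero $\phi\in L^\infty$ orthogonal to $L^2(\G)$, and let $P_\G$ be the conditional expectation. The operator $KP_\G+s\langle\phi,\cdot\rangle\phi$ satisfies Assumption \ref{a:kernel} and agrees with $K$ on $L^2(\G)$. It therefore has the same $\A$ and $\mu$. Its transverse propagator preserves the line spanned by $\phi$, which gives
\[\lambda_\perp\ge-\alpha+s\int_\A\langle\phi^2,f'(a)\rangle\,\mu(da).\]
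By Theorem \ref{thm:nec}, the modified field is not exponentially mixing for large $s$.
\end{remark}

\subsection{The homogeneous case}

\begin{proof}[Proof of Theorem \ref{thm:kernel} (iii)]
Here $\A=E$ is the space of constants. On it, \eqref{eq:model} is a scalar diffusion with invariant law $\mu_0$. The operator $K$ is normal, with eigenvalues $\hat J(m)$. On functions of mean zero,
\[\Xi_t=\exp\Big(-\alpha t+K\int_0^tf'(u(s))\,ds\Big).\]
Hence $\lambda_\perp=-\alpha+\kappa\mu_0(f')$, and the first claim follows from Theorem \ref{thm:main}.

Now let $d=1$, and let $\mathcal C\subset H$ be the closed convex cone of even functions that are non-increasing on $[0,\pi]$. Suppose that $J\in\mathcal C$ and $\lambda_\perp>0$. Up to an additive constant, every element of $\mathcal C$ is a limit of non-negative combinations of indicators of arcs $[-r,r]$. The periodic convolution of two such indicators lies in $\mathcal C$, so $K\mathcal C\subset\mathcal C$. Since $\sin(mr)\le m\sin r$ for $r\in[0,\pi]$ and $m\geq1$, we also have $\kappa=\hat J(1)$. As $f(\mathcal C)\subset\mathcal C$, Picard iteration in \eqref{eq:mild} shows that $\mathcal C$ is invariant.

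Start the solution from $v(x)=\cos x$. Let $\bar u(t)$ be its spatial mean, and put $y(t):=\int_Uu(t,x)\cos x\,dx$. Then
\[\dot y=-\alpha y+\kappa\int_Uf(u)\cos x\,dx,\]
so $y$ is positive and bounded by a deterministic constant. We have $(u(t,x)-u(t,\pi/2))\cos x\ge0$ and $\int_U\cos x\,dx=0$. The mean value theorem thus gives
\begin{equation}\label{eq:logy}
\frac d{dt}\log y\ge-\alpha+\kappa f'(\bar u)-C\|u-\bar u\|_\infty.
\end{equation}
By \eqref{eq:mild}, $\Delta(u(t))$ is bounded, and
\[\|u(t)-\bar u(t)\|_\infty\le e^{-\alpha t}+C\int_0^te^{-\alpha(t-s)}\Delta(u(s))\,ds.\]
The time averages of the laws of $u(t)$ are tight, again by \eqref{eq:mild}. Let $\mu'$ be a limit point. It is an invariant measure on $\mathcal C$. If $\mu'(\A)=1$, then $\mu'=\mu$ by Theorem \ref{thm:onA}. Averaging \eqref{eq:logy} would then give $0\ge\lambda_\perp$, which is false. Hence $\mu'(\A)<1$.

Since $\A$ is invariant, the restriction of $\mu'$ to $\A$ is invariant, and so is its normalized restriction to $\mathcal C\setminus\A$. On $\mathcal C\setminus\A$, the first Fourier coefficient is real and positive. The rotations of this measure are therefore mutually singular, and each of them is invariant.
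\end{proof}

\begin{example}
In the setting of Theorem \ref{thm:kernel} (iii), let $f=\tanh$, $I=0$ and $\hat J(0)=0$. Suppose that $\kappa>\alpha$, so that the zero state of the deterministic field is Turing unstable. With $\zeta$ a standard normal variable, the equation
\[\kappa\,\E\cosh^{-2}\big(\sigma_c\zeta/\sqrt{2\alpha}\big)=\alpha\]
has exactly one solution $\sigma_c>0$. The field is exponentially ergodic if and only if $\sigma>\sigma_c$. If $I$ is replaced by an arbitrarily small injective input, then by Theorem \ref{thm:kernel} (ii) the field is exponentially ergodic for every $\sigma>0$.
\end{example}

\begin{thebibliography}{99}

\bibitem{Amari} S. Amari, \emph{Dynamics of pattern formation in lateral-inhibition type neural fields}, Biol. Cybern. 27 (1977), 77--87.

\bibitem{BBP} J. Bedrossian, A. Blumenthal and S. Punshon-Smith, \emph{Non-uniqueness of stationary measures for stochastic systems with almost surely invariant manifolds}, arXiv:2505.22903.

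\bibitem{Bressloff} P. C. Bressloff, \emph{Spatiotemporal dynamics of continuum neural fields}, J. Phys. A 45 (2012), 033001.

\bibitem{CZH} M. Coti Zelati and M. Hairer, \emph{A noise-induced transition in the Lorenz system}, Comm. Math. Phys. 383 (2021), 2243--2274.

\bibitem{DPZ} G. Da Prato and J. Zabczyk, \emph{Ergodicity for infinite dimensional systems}, Cambridge University Press, 1996.

\bibitem{FI} O. Faugeras and J. Inglis, \emph{Stochastic neural field equations: a rigorous footing}, J. Math. Biol. 71 (2015), 259--300.

\bibitem{FS} P. Friz and A. Shekhar, \emph{Doob--Meyer for rough paths}, Bull. Inst. Math. Acad. Sin. (N.S.) 8 (2013), 73--84.

\bibitem{GHM} N. Glatt-Holtz, D. P. Herzog and J. C. Mattingly, \emph{Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations}, Ann. PDE 4 (2018), Paper 16.

\bibitem{GS} M. Golubitsky and I. Stewart, \emph{Nonlinear dynamics of networks: the groupoid formalism}, Bull. Amer. Math. Soc. 43 (2006), 305--364.

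\bibitem{GQ} C. Gonz\'alez-Tokman and A. Quas, \emph{A concise proof of the multiplicative ergodic theorem on Banach spaces}, J. Mod. Dyn. 9 (2015), 237--255.

\bibitem{GR} J. Greb\'ik and I. Rocha, \emph{Fractional isomorphism of graphons}, Combinatorica 42 (2022), 365--404.

\bibitem{HM06} M. Hairer and J. C. Mattingly, \emph{Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing}, Ann. of Math. 164 (2006), 993--1032.

\bibitem{HM08} M. Hairer and J. C. Mattingly, \emph{Spectral gaps in Wasserstein distances and the 2D stochastic Navier--Stokes equations}, Ann. Probab. 36 (2008), 2050--2091.

\bibitem{HM11} M. Hairer and J. C. Mattingly, \emph{A theory of hypoellipticity and unique ergodicity for semilinear stochastic PDEs}, Electron. J. Probab. 16 (2011), 658--738.

\bibitem{HS} M. Hairer and D. Stacy, \emph{Asymptotics of Lyapunov exponents and phase transitions for fluids with degenerate forcing}, arXiv:2607.05097.

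\bibitem{HLS} A. Hutt, A. Longtin and L. Schimansky-Geier, \emph{Additive global noise delays Turing bifurcations}, Phys. Rev. Lett. 98 (2007), 230601.

\bibitem{KR} C. Kuehn and M. G. Riedler, \emph{Large deviations for nonlocal stochastic neural fields}, J. Math. Neurosci. 4 (2014), Art. 1.

\bibitem{KT} C. Kuehn and J. M. T\"olle, \emph{A gradient flow formulation for the stochastic Amari neural field model}, J. Math. Biol. 79 (2019), 1227--1252.

\bibitem{KNS} S. Kuksin, V. Nersesyan and A. Shirikyan, \emph{Exponential mixing for a class of dissipative PDEs with bounded degenerate noise}, Geom. Funct. Anal. 30 (2020), 126--187.

\bibitem{LL} R. Liu and K. Lu, \emph{Spectral gap for the three-dimensional damped cubic wave equation with degenerate noise}, arXiv:2608.28459.

\bibitem{LLS} R. Liu, K. Lu and L. Shi, \emph{Polynomial mixing for the 3D damped cubic nonlinear Schr\"odinger equation with degenerate noise}, arXiv:2609.08645.

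\bibitem{LXZ} Z. Liu, S. Xiang and Z. Zhang, \emph{Exponential mixing for the stochastic Allen--Cahn equation with localized white noise}, arXiv:2605.06009.

\bibitem{Nagano} T. Nagano, \emph{Linear differential systems with singularities and an application to transitive Lie algebras}, J. Math. Soc. Japan 18 (1966), 398--404.

\bibitem{OT} A.-M. Otsetova and J. M. T\"olle, \emph{Ergodicity for stochastic neural field equations}, Appl. Math. Optim. (2026), arXiv:2505.14012.

\bibitem{SS} E. D. Sontag and H. J. Sussmann, \emph{Complete controllability of continuous-time recurrent neural networks}, Systems Control Lett. 30 (1997), 177--183.

\end{thebibliography}

\end{document}
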